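# Asymptotic entropic independence and Bayesian consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study posterior distributions computed from the i.i.d. likelihood when the observations have an arbitrary joint law, with marginals absolutely continuous with respect to a nondegenerate distribution with density $f_0$. We extend the consistency theorem of Xing and Ranneby (2008a) to samples that satisfy a law of large numbers and an asymptotic form of entropic independence, and to coverings by sets linearly separated from $f_0$. These two conditions on the sample are necessary and sufficient for the extended theorem to hold for all priors satisfying its Kullback-Leibler support and entropy assumptions. For coverings by Hellinger balls we raise the bound on the radius from $\varepsilon(1-\alpha)/7$ to $\varepsilon/\sqrt2$, which is optimal even for independent data. As an application, the theorem holds in probability for the circular ensemble with repulsion exponent $b>0$ if and only if $b\le2$.

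**Keywords:** Hellinger consistency, posterior distribution, Hausdorff $\alpha$-entropy, dependent observations, entropic independence.

**AMS classification:** 62G07, 62G20, 62F15.

## 1 Introduction

Let $\mu$ be a $\sigma$-finite Borel measure on a Polish space $\mathbb X$. Write $L_\mu$ for the nonnegative integrable functions, $\|\cdot\|$ for the $L^1(\mu)$-norm, and $\mathbb F$ for the set of all probability densities. The Hellinger distance and the Kullback-Leibler divergence are

$$H(f,g)=\Big(\int(\sqrt f-\sqrt g)^2\,d\mu\Big)^{1/2},\qquad K(f,g)=\int f\log\frac fg\,d\mu .$$

We give $\mathbb F$ the Borel $\sigma$-algebra of $H$ and choose versions that make $f(x)$ jointly measurable in $(f,x)$. All sets and functions below are measurable. Fix $f_0\in\mathbb F$ whose distribution $F_0$ is not a point mass, and put $A_\varepsilon=\{f:H(f_0,f)\ge\varepsilon\}$. The density $f_0$ is in the Kullback-Leibler support of a prior $\Pi$ if $\Pi\{f:K(f_0,f)<\eta\}>0$ for every $\eta>0$.

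For each $n$ we observe random variables $X_1,\dots,X_n$ on a common probability space $(\Omega,P)$. They may form a triangular array, in which case the row index is suppressed. Our only standing assumption is that the law of each $X_i$ is absolutely continuous with respect to $F_0$. Write $\mathbb P_ng=n^{-1}\sum_{i=1}^ng(X_i)$ and $F_0g=\int g\,dF_0$. Whatever the dependence, the posterior is computed by the usual formula

$$\Pi_n(A)=\frac{M_n(A)}{M_n(\mathbb F)},\qquad M_n(A)=\int_AR_n(f)\,\Pi(df),\qquad R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)} .$$

If $M_n(\mathbb F)$ is zero or infinite we put $\Pi_n(A)=1$, so that an undefined posterior counts as a failure of consistency.

For i.i.d. observations, Schwartz (1965) derived weak consistency from the Kullback-Leibler support condition. Hellinger consistency needs further assumptions on the prior. Barron, Schervish and Wasserman (1999) and Ghosal, Ghosh and Ramamoorthi (1999) used sieves, Walker (2004) used summable coverings, and Xing and Ranneby (2008a) joined the two approaches through the Hausdorff $\alpha$-entropy. Choi and Ramamoorthi (2008) and Kleijn and Zhao (2017) allow coverings by sets whose convex hulls stay away from $f_0$. Conditions on a given prior that are equivalent to exponential consistency appear in Barron (1988) and Xing and Ranneby (2008b).

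Less is known about the role of independence. Ghosal and van der Vaart (2007) and Xing (2008) treat dependent data with a likelihood that models the dependence. Shalizi (2009) allows a misspecified likelihood, under assumptions that tie the prior to the process, including uniform convergence of log-likelihoods over a sieve. Some restriction is unavoidable, since no density estimator is consistent for all ergodic processes (Adams and Nobel, 1998).

In this paper we determine exactly which samples make the $\alpha$-entropy theorem, in its form with separated coverings, valid for all priors. Independence gives the identity $E\prod_ih(X_i)=(F_0h)^n$. We show that what is needed is the inequality

$$E\prod_{i=1}^nh(X_i)\le(F_0h)^n\qquad\text{for all }h\ge0, \tag{1}$$

and only up to a factor $e^{o(n)}$ and an exceptional event. Together with a law of large numbers, this weakened inequality is both sufficient and necessary.

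For random subsets of a finite set, (1) is the property called entropic independence by Anari, Jain, Koehler, Pham and Vuong (2021), who introduced it to study mixing times. It gives no direct control of conditional distributions. We therefore replace the martingale argument of Walker and of Xing and Ranneby by Hölder's inequality and the exponential tilting familiar from tests between convex sets.

Section 2 contains the conditions and the general theorems. Section 3 treats three kinds of dependent samples, and Section 4 discusses the scope of the results. Proofs are collected in the appendix.

## 2 Consistency of posteriors

The Hausdorff $\alpha$-entropy of $\mathcal G\subset\mathbb F$ is

$$J(\delta,\mathcal G,\alpha)=\log\inf\sum_j\Pi(B_j)^\alpha .$$

The infimum runs over finite or countable coverings of $\mathcal G$ in which each $B_j$ lies in a ball $\{f:H(f_j,f)<\delta\}$ with $f_j\in L_\mu$. The theorem we improve is the following.

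**Theorem A.** (Xing and Ranneby, 2008a) *Let the observations be i.i.d. with density $f_0$ in the Kullback-Leibler support of $\Pi$, and let $\varepsilon>0$. Assume that there are $0\le\alpha<1$, $0<\delta<\varepsilon(1-\alpha)/7$, $0<\beta<\varepsilon^2/4$, $c_1,c_2>0$ and $\mathcal G_n\subset\mathbb F$ such that, for all large $n$,*

(i) $\Pi(A_\varepsilon\setminus\mathcal G_n)<c_1e^{-nc_2}$;

(ii) $J(\delta,\mathcal G_n,\alpha)<n\beta$.

*Then $\Pi_n(A_\varepsilon)\to0$ almost surely.*

Walker's theorem has a version in which the covering sets need not be small.

**Theorem B.** (Walker, 2004; Choi and Ramamoorthi, 2008, Theorem 3.8) *Let the observations be i.i.d. with density $f_0$ in the Kullback-Leibler support of $\Pi$. Let $A=\bigcup_jB_j$ with $\sum_j\sqrt{\Pi(B_j)}<\infty$. Assume that for some $\rho<1$ we have $\int\sqrt{gf_0}\,d\mu<\rho$ for every $j$ and every mixture $g$ of densities in $B_j$. Then $\Pi_n(A)\to0$ exponentially fast, almost surely.*

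To include both theorems we use an entropy based on such coverings.

**Definition 1.** *Let $\gamma>0$. A set $B\subset\mathbb F$ is $\gamma$-separated if there is $\varphi:\mathbb X\to[0,1]$ with $\int\varphi\,(f-f_0)\,d\mu\ge\gamma$ for all $f\in B$. We put*

$$J^*(\gamma,\mathcal G,\alpha)=\log\inf\sum_j\Pi(B_j)^\alpha ,$$

*where the infimum runs over finite or countable coverings of $\mathcal G$ by $\gamma$-separated sets, and $\inf\emptyset=\infty$.*

We consider two modes of convergence, almost sure and in probability. A statement that does not name the mode holds for either one, used throughout that statement.

**Definition 2.** *The sample satisfies condition* (L) *if $\mathbb P_ng\to F_0g$ for every $F_0$-integrable $g$.*

*It satisfies condition* (E)*, asymptotic entropic independence, if there are events $\Omega_n$ with $1_{\Omega_n}\to1$ and numbers $0\le\Delta_n=o(n)$ such that*

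$$E\Big[1_{\Omega_n}\prod_{i=1}^nh(X_i)\Big]\le e^{\Delta_n}(F_0h)^n\qquad\text{for all }n\text{ and all }h\ge0. \tag{2}$$

Neither condition involves a prior, and both hold almost surely for an i.i.d. sequence from $f_0$. By homogeneity, (2) is the same as $\sup_{f\in\mathbb F}E[1_{\Omega_n}R_n(f)]\le e^{\Delta_n}$.

**Lemma 1.**

(i) *If $\|g-f_0\|\ge2\gamma$ for every finite mixture $g$ of elements of $B$, then $B$ is $\gamma$-separated.*

(ii) *If $0<\delta<\varepsilon/\sqrt2$ and $\gamma=\varepsilon^2/2-\delta^2$, then $J^*(\gamma,A_\varepsilon\cap\mathcal G,\alpha)\le J(\delta,\mathcal G,\alpha)$.*

(iii) *If* (2) *holds and $0<\alpha<1$, then*

$$E\big[1_{\Omega_n}M_n(\mathcal G)^\alpha\big]\le\exp\big\{\Delta_n+J^*(\gamma,\mathcal G,\alpha)-2\alpha(1-\alpha)\gamma^2n\big\}.$$

(iv) *If* (2) *holds, $0\le g\le m$ and $\eta>0$, then*

$$P\big(\Omega_n\cap\{|\mathbb P_ng-F_0g|>\eta\}\big)\le2\exp\{\Delta_n-2n\eta^2/m^2\}.$$

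(v) *If* (E) *holds and every $X_i$ has law $F_0$, then* (L) *holds in probability. If in addition the observations form a stationary sequence, then* (L) *holds almost surely.*

We can now state the main results.

**Theorem 1.** *Suppose that the sample satisfies* (L) *and* (E)*, and that $f_0$ is in the Kullback-Leibler support of $\Pi$. Let $A\subset\mathbb F$. Assume that there are $0\le\alpha<1$, positive constants $\gamma,\beta,c_1,c_2$ and $\mathcal G_n\subset\mathbb F$ such that, for all large $n$,*

(i) $\Pi(A\setminus\mathcal G_n)<c_1e^{-nc_2}$;

(ii) $J^*(\gamma,A\cap\mathcal G_n,\alpha)<n\beta$.

*Then $e^{cn}\,\Pi_n(A)\to0$ for some $c>0$.*

The assumptions on the sample cannot be weakened.

**Theorem 2.** *The following statements are equivalent.*

(a) *The sample satisfies* (L) *and* (E)*.*

(b) *$\Pi_n(A)\to0$ whenever $f_0$ is in the Kullback-Leibler support of $\Pi$ and the pair $(\Pi,A)$ satisfies* (i) *and* (ii) *of Theorem 1.*

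(c) *$\Pi_n(U^c)\to0$ for every prior with $f_0$ in its Kullback-Leibler support and every weak neighborhood $U$ of $f_0$.*

Weak neighborhoods are defined by bounded continuous functions, so (c) is the conclusion of Schwartz's weak consistency theorem. The weak and the strong theorem therefore hold for exactly the same samples.

By Lemma 1(i) and the inequality $\|g-f_0\|\ge H(g,f_0)^2$, Theorem 1 contains Theorem B. It also gives the following extension of Theorem A.

**Corollary 1.** *Suppose that the sample satisfies* (L) *and* (E)*, and that $f_0$ is in the Kullback-Leibler support of $\Pi$. Let $\varepsilon>0$. Assume that* (i) *and* (ii) *of Theorem A hold for all large $n$, with some $0\le\alpha<1$, some $\beta,c_1,c_2>0$ and some*

$$0<\delta<\varepsilon/\sqrt2 .$$

*Then $e^{cn}\,\Pi_n(A_\varepsilon)\to0$ for some $c>0$.*

*Proof.* By Lemma 1(ii), Theorem 1 applies with $A=A_\varepsilon$ and $\gamma=\varepsilon^2/2-\delta^2$. □

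For balls with unrestricted centers, the usual argument by the triangle inequality requires $\delta<\varepsilon/2$. Corollary 1 goes further and allows balls that contain $f_0$ and meet $A_\varepsilon$. Its bound is the best possible.

**Theorem 3.** *Let the observations be i.i.d. uniform on $[0,1]$, and let $0<\varepsilon<\sqrt2$. There is a prior with $f_0=1$ in its Kullback-Leibler support such that $\Pi_n(A_\varepsilon)\to1$ almost surely, although for all $\delta\ge\varepsilon/\sqrt2$, $0\le\alpha<1$ and $\beta>0$ conditions* (i) *and* (ii) *of Theorem A hold with suitable $\mathcal G_n,c_1,c_2$.*

**Remark.** The bound on $\beta$ is removed by reindexing the sieve, an elementary step for which we claim no novelty. This step also settles a point in the original proof of Theorem A. That proof ends with an inequality that forces $\beta<(1-\alpha)\varepsilon^2$, which does not follow from $\beta<\varepsilon^2/4$ when $\alpha$ is near one.

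## 3 Illustrations

The conditions on the sample and on the prior are separate. A prior for which the assumptions of Theorem A or B have been checked can thus be used with any sample satisfying (L) and (E), so we discuss only the sample.

### 3.1 Mixtures with dependent labels

Let $Z_1,Z_2,\dots$ be any process with values in $\{1,\dots,k\}$ whose relative frequencies $\hat p_{nj}$ converge almost surely to constants $p_j>0$. No stationarity or rate of convergence is assumed. Given all the labels, let the $X_i$ be independent with densities $g_{Z_i}$, and put $f_0=\sum_jp_jg_j$. The inequality of arithmetic and geometric means gives

$$E\Big[\prod_{i=1}^nh(X_i)\,\Big|\,Z\Big]\le\Big(\sum_j\hat p_{nj}\int hg_j\,d\mu\Big)^n\le\Big(\max_j\frac{\hat p_{nj}}{p_j}\Big)^n(F_0h)^n .$$

If $\eta_n\downarrow0$ slowly enough, the events $\Omega_n=\{\max_j\hat p_{nj}/p_j\le e^{\eta_n}\}$ occur for all large $n$, almost surely. So (E) holds with $\Delta_n=n\eta_n$. Condition (L) follows from the strong law within each label class, conditionally on $Z$. Hence Theorem 1 holds almost surely.

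The events $\Omega_n$ are needed here. If $g_1\ne f_0$ and $P(Z_1=\dots=Z_n=1)=e^{-o(n)}$, then $ER_n(g_1)\ge e^{-o(n)}(\int g_1^2/f_0\,d\mu)^n$ grows exponentially.

### 3.2 A stationary sequence determined by its past

Consider the van der Corput sequence with the nested scrambling of Owen (1995). Let $\xi_w$ be independent fair bits indexed by the finite binary words $w$. For an integer $i$ with 2-adic digits $d_1,d_2,\dots$, least significant first, let $X_i\in[0,1]$ have $k$-th binary digit

$$d_k+\xi_{d_1\dots d_{k-1}}\pmod 2 .$$

Each $X_i$ is uniform, and we take $f_0=1$. The scrambling is a Haar-distributed automorphism of the rooted binary tree, and adding one with carry is an automorphism of the same tree. Hence $(X_i)_{i\in\mathbb Z}$ is stationary. Since $|X_i-X_{i-2^k}|\le2^{-k}$, each observation is a function of its past.

We prove (1) by induction, using the indices $0,\dots,n-1$. The case $n=1$ is clear. For $n\ge2$, the even and odd indices give independent copies of the sequence, of lengths $l=\lceil n/2\rceil$ and $m=\lfloor n/2\rfloor$, rescaled to the two halves of $[0,1]$. The bit $\xi_\emptyset$ decides which copy goes to which half. If $u$ and $v$ are the averages of $h$ over the halves, the induction hypothesis gives

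$$E\prod_ih(X_i)\le\tfrac12\big(u^lv^m+u^mv^l\big)\le\Big(\frac{u+v}2\Big)^n .$$

Thus (E) holds. By Lemma 1(v), (L) holds almost surely, and so does Theorem 1.

Some permutation-invariant problems can be reduced to the i.i.d. case because the unordered sample is close to an i.i.d. one; see Han and Niles-Weed (2024). The present sample is far from an i.i.d. one. For $n=2^k$ every dyadic interval of length $1/n$ contains exactly one observation, an event of probability $n!/n^n=e^{-n+o(n)}$ under independence.

### 3.3 Circular ensembles

Put $e(x)=e^{2\pi\mathrm ix}$. The circular ensemble with exponent $b>0$ is the law on $[0,1)^n$ with density

$$\frac1{C_n}\prod_{i<j}|e(x_i)-e(x_j)|^b ,$$

where $C_n$ is the normalizing constant. The exponents $b=1,2,4$ give the eigenvalue angles of Dyson's orthogonal, unitary and symplectic ensembles. All marginals are uniform, and we take $f_0=1$.

A larger $b$ spreads the points more evenly, which might be expected to help the posterior. In fact consistency is lost beyond the unitary case.

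**Theorem 4.** *Let $X_1,\dots,X_n$ follow the circular ensemble with exponent $b$.*

(i) *If $0<b\le2$, then* (1) *holds for every $n$ and* (L) *holds in probability. Hence Theorem 1 and Corollary 1 apply, with convergence in probability.*

(ii) *If $b>2$, there are $\varepsilon,c>0$ and a prior such that*

$$P\{\Pi_n(A_\varepsilon)\ge1/2\}\ge c\qquad\text{for all large }n .$$

*This prior has an atom at $f_0$ and is carried by densities with values in $[1/2,3/2]$. For all $\delta,\beta>0$ and $0\le\alpha<1$ it satisfies* (i) *and* (ii) *of Theorem A with suitable $\mathcal G_n,c_1,c_2$.*

Inequality (1) in part (i) is a consequence of known results on log-concave polynomials. Part (ii) uses the fact that repulsion of higher than quadratic order makes certain local contrasts of the sample fluctuate more than they would under independence.

## 4 Discussion

Theorem 2 is a statement about all priors at once, and a particular prior may be consistent for a sample that violates (L) or (E). The necessity is proved for the theorem with separated coverings. We do not claim that (E) is necessary in general for the narrower class of priors in Corollary 1. Within the family of circular ensembles, Theorem 4 shows that the two classes have the same threshold.

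Theorem 4 is stated in probability because no joint law is specified for ensembles of different sizes. For stationary sequences with marginal $F_0$, Lemma 1(v) makes (L) redundant in both modes, so that (E) alone is the exact condition.

We have kept $\varepsilon$ fixed. Lemma 1(iii) holds for each $n$, but contraction rates would also need a quantitative form of (L), and we have not pursued them.

## Appendix

We use Hoeffding's lemma: if $0\le\varphi\le1$, $f\in\mathbb F$ and $\lambda\in\mathbb R$, then

$$\int e^{\lambda\varphi}f\,d\mu\le\exp\Big(\lambda\int\varphi f\,d\mu+\lambda^2/8\Big).$$

**Proof of Lemma 1.** (i) The convex hull of $B-f_0$ is disjoint from the open ball of radius $2\gamma$ about zero in $L^1(\mu)$. The Hahn-Banach theorem gives $\psi$ with $|\psi|\le1$ and $\int\psi(f-f_0)\,d\mu\ge2\gamma$ for all $f\in B$. Take $\varphi=(1+\psi)/2$.

(ii) It suffices to show that $B=A_\varepsilon\cap\{f:H(u,f)<\delta\}$ is $\gamma$-separated for every $u\in L_\mu$. Let $g=\sum_k\lambda_kf_k$ be a finite mixture of elements of $B$, and put $v=\sum_k\lambda_k\sqrt{f_k}$. The mean minimizes the mean square distance in $L^2(\mu)$, so

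$$1-\int v^2\,d\mu=\sum_k\lambda_k\int(\sqrt{f_k}-v)^2\,d\mu\le\sum_k\lambda_kH(f_k,u)^2<\delta^2 .$$

Since $f_k\in A_\varepsilon$, we also have $\int v\sqrt{f_0}\,d\mu\le1-\varepsilon^2/2$. Concavity of the square root gives $0\le v\le\sqrt g$. Therefore

$$\gamma\le\int v\,(v-\sqrt{f_0})\,d\mu\le\int\sqrt g\,(\sqrt g-\sqrt{f_0})^+\,d\mu\le\int(g-f_0)^+\,d\mu=\tfrac12\|g-f_0\| ,$$

and (i) applies.

(iii) Let $B$ be $\gamma$-separated by $\varphi$. Put $p=F_0\varphi$, $S=\sum_i\varphi(X_i)$ and $t=4\gamma$. Apply (2) to $h=(f/f_0)e^{-(1-\alpha)t\varphi}$ and integrate over $f\in B$. Then apply (2) to $h=e^{\alpha t\varphi}$. With Hoeffding's lemma this gives

$$E\big[1_{\Omega_n}M_n(B)e^{-(1-\alpha)tS}\big]\le e^{\Delta_n}\Pi(B)\exp\big\{n\big[-(1-\alpha)t(p+\gamma)+(1-\alpha)^2t^2/8\big]\big\},$$

$$E\big[1_{\Omega_n}e^{\alpha tS}\big]\le e^{\Delta_n}\exp\big\{n\big[\alpha tp+\alpha^2t^2/8\big]\big\}.$$

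Since

$$M_n(B)^\alpha=\big(M_n(B)e^{-(1-\alpha)tS}\big)^\alpha\big(e^{\alpha tS}\big)^{1-\alpha},$$

Hölder's inequality yields

$$E\big[1_{\Omega_n}M_n(B)^\alpha\big]\le e^{\Delta_n}\Pi(B)^\alpha e^{n\alpha(1-\alpha)(-t\gamma+t^2/8)}=e^{\Delta_n}\Pi(B)^\alpha e^{-2\alpha(1-\alpha)\gamma^2n}.$$

For a covering $(B_j)$ of $\mathcal G$ we have $M_n(\mathcal G)^\alpha\le\sum_jM_n(B_j)^\alpha$. Sum over $j$ and take the infimum over coverings.

(iv) Apply (2) to $h=e^{\pm tg}$ with $t=4\eta/m^2$, and use Hoeffding's lemma and Markov's inequality.

(v) We may assume $g\ge0$. For fixed $m$, (iv) gives $\mathbb P_n(g\wedge m)\to F_0(g\wedge m)$ in probability. The remainder satisfies $E\,\mathbb P_n(g-m)^+=F_0(g-m)^+$, which tends to zero as $m\to\infty$. This proves (L) in probability. For a stationary sequence, Birkhoff's theorem shows that $\mathbb P_ng$ converges almost surely, and the limit must then be $F_0g$. □

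**Proof of Theorem 1.** Since $J^*$ is nonincreasing in $\alpha$, we may assume $\alpha>0$. Put $a=2\alpha(1-\alpha)\gamma^2$, $\kappa=a/(2\beta)$ and $m=\lfloor\kappa n\rfloor$. We use the sieve $\mathcal G_m$ at sample size $n$.

By Jensen's inequality and (2),

$$E\big[1_{\Omega_n}M_n(A\setminus\mathcal G_m)^\alpha\big]\le e^{\Delta_n}\Pi(A\setminus\mathcal G_m)^\alpha .$$

Adding the bound of Lemma 1(iii) for $A\cap\mathcal G_m$, we obtain for large $n$

$$E\big[1_{\Omega_n}M_n(A)^\alpha\big]\le e^{\Delta_n}\big(e^{m\beta-an}+c_1^\alpha e^{-\alpha c_2m}\big)=O(e^{\Delta_n-4cn}),$$

where $4c=\min(a/2,\alpha c_2\kappa)$. So the variables $1_{\Omega_n}(e^{3cn}M_n(A))^\alpha$ have summable expectations and tend to zero almost surely. Since $1_{\Omega_n}\to1$,

$$e^{3cn}M_n(A)\to0 . \tag{3}$$

For the denominator let $B=\{f:K(f_0,f)<c\}$, which has positive prior mass, and put

$$\psi(x)=\frac1{\Pi(B)}\int_B\log\frac{f_0(x)}{f(x)}\,\Pi(df).$$

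The bound $F_0|\log(f_0/f)|\le K(f_0,f)+2$ and Fubini's theorem show that $\psi$ is $F_0$-integrable with $F_0\psi\le c$. Jensen's inequality gives $M_n(\mathbb F)\ge\Pi(B)e^{-n\mathbb P_n\psi}$, so (L) implies $e^{2cn}M_n(\mathbb F)\to\infty$. By (2), $M_n(\mathbb F)$ is almost surely finite on $\Omega_n$. Together with (3), this proves $e^{cn}\Pi_n(A)\to0$. □

The proof of Theorem 2 needs a lemma of the kind used in the factorization theorems of Nikishin (1970) and Maurey (1974). We include its short proof.

**Lemma 2.** *Let $\mathcal Y$ be a convex family of $[0,\infty]$-valued random variables with $P(Y>1)\le\eta$ for all $Y\in\mathcal Y$. Then there is an event $D$ with $P(D^c)\le2\eta$ and $E[1_DY]\le2$ for all $Y\in\mathcal Y$.*

*Proof.* The set $\mathcal Z=\{Z:0\le Z\le1,\ EZ\ge1-\eta\}$ is convex and weakly compact in $L^2(P)$. For each integer $l\ge1$, the real-valued function $E[Z(Y\wedge l)]$ is weakly continuous and affine in $Z$, and concave in $Y$. The minimax theorem of Fan (1953) therefore gives

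$$\min_{Z\in\mathcal Z}\sup_{Y\in\mathcal Y}E[Z(Y\wedge l)]=\sup_{Y\in\mathcal Y}\min_{Z\in\mathcal Z}E[Z(Y\wedge l)]\le1 ,$$

where the last step uses $Z=1_{\{Y\le1\}}$.

The sets $\{Z\in\mathcal Z:\sup_YE[Z(Y\wedge l)]\le1\}$ are thus nonempty, weakly compact and decreasing in $l$. A point $Z$ of their intersection satisfies $E[ZY]\le1$ for all $Y$, by monotone convergence. Take $D=\{Z\ge1/2\}$. □

**Proof of Theorem 2.** Theorem 1 shows that (a) implies (b). The complement of a weak neighborhood of $f_0$ is covered by finitely many $\gamma$-separated sets for some $\gamma>0$. Hence (b), with $\mathcal G_n=\mathbb F$, implies (c).

Assume (c). For a prior $\Lambda$ write $M_n^\Lambda=\int R_n(f)\,\Lambda(df)$.

*Step 1. For every prior $\Lambda$ and every $\eta>0$,*

$$e^{-\eta n}M_n^\Lambda\to0 . \tag{4}$$

Since $F_0$ is not a point mass, there is a continuous $\varphi$ with $|\varphi|\le1$, $F_0\varphi=0$ and $\sigma^2=F_0\varphi^2>0$. The densities $u_\pm=f_0(1\pm\varphi)$ satisfy $\int\varphi u_\pm\,d\mu=\pm\sigma^2$. Define

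$$Tf=e^{-\eta}f+(1-e^{-\eta})u_\pm ,$$

with the plus sign if $\int\varphi f\,d\mu\ge0$ and the minus sign otherwise. Every $Tf$ lies outside the weak neighborhood

$$U=\Big\{f:\Big|\int\varphi f\,d\mu\Big|<(1-e^{-\eta})\sigma^2\Big\}.$$

Let $\Pi$ be the equal mixture of the point mass at $f_0$ and the image of $\Lambda$ under $T$. Then $f_0$ is in its Kullback-Leibler support, and almost surely

$$\frac{M_n(U^c)}{M_n(U)}=\int R_n(Tf)\,\Lambda(df)\ge e^{-\eta n}M_n^\Lambda .$$

By (c) the left side tends to zero, which proves (4).

*Step 2. Condition* (E) *holds.* For integers $k,j\ge1$ define

$$Y_{k,j}^\Lambda=\begin{cases}e^{-j/k}M_j^\Lambda&\text{for convergence in probability,}\\[2pt]\sum_{n\ge j}e^{-n/k}M_n^\Lambda&\text{for almost sure convergence.}\end{cases}$$

In both cases (4) shows that $j(j+1)Y_{k,j}^\Lambda\to0$ in probability as $j\to\infty$, for fixed $k$ and $\Lambda$.

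Given any sequence of priors $\Lambda_j$, the prior $\Lambda=\sum_j\Lambda_j/(j(j+1))$ satisfies $Y_{k,j}^{\Lambda_j}\le j(j+1)Y_{k,j}^\Lambda$. It follows that $\sup_\Lambda P(Y_{k,j}^\Lambda>1)\to0$ as $j\to\infty$. Choose $n_1<n_2<\cdots$ such that this supremum is at most $2^{-k}$ for all $j\ge n_k$.

The variables $Y_{k,j}^\Lambda$ form a convex family as $\Lambda$ varies. For $j\ge n_k$, Lemma 2 gives events $D_{k,j}$ with

$$P(D_{k,j}^c)\le2^{1-k},\qquad\sup_\Lambda E\big[1_{D_{k,j}}Y_{k,j}^\Lambda\big]\le2 .$$

For $n_k\le n<n_{k+1}$, put $\Omega_n=D_{k,n}$ in the first case and $\Omega_n=D_{k,n_k}$ in the second. Put $\Omega_n=\emptyset$ for $n<n_1$. Then $1_{\Omega_n}\to1$ in the required mode; in the second case this is the Borel-Cantelli lemma applied over $k$. Taking point masses for $\Lambda$ gives

$$\sup_{f\in\mathbb F}E\big[1_{\Omega_n}R_n(f)\big]\le2e^{n/k},\qquad n_k\le n<n_{k+1} .$$

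This is (2) with $\Delta_n=o(n)$.

*Step 3. Condition* (L) *holds.* Let $g\ge0$ be $F_0$-integrable and put $g_j=(g-j)^+$. Choose positive integers $m_n\to\infty$ with $m_n^2(\Delta_n+\sqrt n)=o(n)$. By Step 2, Lemma 1(iv) and the Borel-Cantelli lemma, $\mathbb P_n(g\wedge m_n)\to F_0g$. It remains to show that $\mathbb P_ng_{m_n}\to0$.

Fix $\eta>0$ and choose $j_0\ge1$ with $F_0g_{j_0}\le\eta$. For $j\ge j_0$ put

$$f_j=f_0e^{-g_j}/z_j,\qquad z_j=F_0e^{-g_j}\in[e^{-\eta},1].$$

Then $K(f_0,f_j)\le F_0g_j\to0$. Let $\nu_j=\max\{n:m_n<j\}$, with $\max\emptyset=0$, and put $w_j=2^{-j}e^{-2\eta\nu_j}$. Consider the prior that, before normalization, gives weight $w_j$ to $f_j$ for $j\ge j_0$ and weight one to

$$f_*=e^{-\eta}f_0+(1-e^{-\eta})u_+ .$$

Its Kullback-Leibler support contains $f_0$.

Suppose that $\mathbb P_ng_{m_n}>2\eta$. If $j\le m_n$, then $g_j\ge g_{m_n}$ and $R_n(f_j)\le e^{-\eta n}$. If $j>m_n$, then $w_j\le2^{-j}e^{-2\eta n}$ and $R_n(f_j)\le e^{\eta n}$. Consequently

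$$\sum_{j\ge j_0}w_jR_n(f_j)\le e^{-\eta n}\le R_n(f_*),$$

and the posterior mass of $f_*$ is at least $1/2$. But $f_*$ lies outside the neighborhood $U$ of Step 1. By (c), the indicator of $\{\mathbb P_ng_{m_n}>2\eta\}$ tends to zero. As $\eta$ was arbitrary, (L) follows. □

**Proof of Theorem 3.** We adapt the idea of the counterexample in Barron et al. (1999). Put $s=\varepsilon^2/2$, fix $0<a<\min(s,1-s)$, and for $k\ge1$ let

$$\ell_k=s+a/k,\qquad t_k=s-a/k .$$

Divide $[0,\ell_k)$ into $k^4$ equal blocks and each block into $r_k$ equal pieces. Choose one piece in each block, uniformly and independently. Let $\Lambda_k$ be the law of the density $f$ that equals $r_kt_k/\ell_k$ on the chosen pieces, zero on the rest of $[0,\ell_k)$, and $(1-t_k)/(1-\ell_k)$ on $[\ell_k,1]$. Every such $f$ satisfies

$$\int_0^1\sqrt f\,dx=\sqrt{(1-s)^2-a^2/k^2}+\sqrt{t_k\ell_k/r_k} .$$

Take $r_k$ so large that this is at most $1-s$. Then the support of $\Lambda_k$ lies in $A_\varepsilon$.

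The function $f1_{[\ell_k,1]}\in L_\mu$ is the same for all $f$ in this support, and its squared Hellinger distance from $f$ is $t_k<\varepsilon^2/2$. Hence the support of $\Lambda_k$ lies in a single ball of radius $\delta$ whenever $\delta\ge\varepsilon/\sqrt2$.

Let $v_j$ equal $1+1/j$ on $[0,1/2)$ and $1-1/j$ on $[1/2,1]$. Then $K(f_0,v_j)\to0$ and $\int\sqrt{v_j}\,dx\le1-1/(8j^2)$. Choose $j_0\ge2$ such that $v_j\notin A_\varepsilon$ for $j\ge j_0$. Let $\Pi$ be the normalization of the measure consisting of $\sum_kk^{-2}\Lambda_k$ and atoms of weight $4^{-j}$ at $v_j$, $j\ge j_0$. Then $f_0$ is in its Kullback-Leibler support.

Let $\mathcal G_n$ be the union of the supports of the $\Lambda_k$ with $k<e^{n\beta}$. Then $J(\delta,\mathcal G_n,\alpha)<n\beta$ and $\Pi(A_\varepsilon\setminus\mathcal G_n)=O(e^{-n\beta})$, so (i) and (ii) of Theorem A hold.

The probability that two of $X_1,\dots,X_n$ fall in the same block of level $n$ is at most $n^{-2}$. Almost surely this happens for only finitely many $n$. When it does not happen, the values $f(X_i)$ are independent under $\Lambda_n$ and have means at least $t_n/\ell_n$, so

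$$\int R_n\,d\Lambda_n\ge(t_n/\ell_n)^n\to e^{-2a/s}.$$

Thus $\liminf_nn^2M_n(A_\varepsilon)>0$ almost surely.

On the other hand, using $e^{-x}\le6/x^3$ for $x>0$,

$$E\sqrt{M_n(A_\varepsilon^c)}\le\sum_{j\ge j_0}2^{-j}e^{-n/(8j^2)}=O(n^{-3}).$$

Hence $\sum_nn\sqrt{M_n(A_\varepsilon^c)}<\infty$ and $n^2M_n(A_\varepsilon^c)\to0$ almost surely. It follows that $\Pi_n(A_\varepsilon)\to1$ almost surely. □

**Proof of Theorem 4.** (i) We use the following result. Let $\sum_Sa_S\prod_{k\in S}y_k$, summed over the $n$-element subsets of $\{1,\dots,N\}$, have nonnegative coefficients and no zero with all $\operatorname{Im}y_k>0$. Then for $0<p\le1$ the polynomial $\sum_Sa_S^p\prod_{k\in S}y_k$ is log-concave on $(0,\infty)^N$. This holds because the first polynomial is strongly log-concave, or Lorentzian, and raising the coefficients to the power $p$ preserves that property (Anari, Liu, Oveis Gharan and Vinzant, 2024; Brändén and Huh, 2020).

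For $N\ge n$ put $z_k=e(k/N)$ and

$$G_b(y)=\sum_{|S|=n}\ \prod_{\substack{j,k\in S\\ j<k}}|z_j-z_k|^b\prod_{k\in S}y_k .$$

By the Cauchy-Binet formula, $G_2(y)=\det\sum_ky_k\mathbf v_k\mathbf v_k^*$ with $\mathbf v_k=(1,z_k,\dots,z_k^{n-1})^T$. If all $\operatorname{Im}y_k>0$, this matrix has positive definite imaginary part and is invertible. The quoted result with $p=b/2$ shows that $G_b$ is log-concave.

By rotational symmetry and Euler's identity, every partial derivative of $\log G_b$ at $\mathbf 1=(1,\dots,1)$ equals $n/N$. Concavity gives $G_b(y)\le G_b(\mathbf 1)$ when $\sum_ky_k=N$, and homogeneity then gives

$$G_b(y)\le G_b(\mathbf 1)\Big(\frac1N\sum_ky_k\Big)^n,\qquad y\in(0,\infty)^N .$$

Take $y_k=h(k/N)$ with $h$ positive and continuous on the circle, and let $N\to\infty$. Convergence of Riemann sums gives (1) for such $h$. The joint density is bounded, so both sides of (1) are continuous in $h\in L^1$, and (1) holds for all $h\ge0$. Lemma 1(v) gives (L) in probability.

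(ii) *Step 1. Local estimates.* Estimates of this type are used in the study of small gaps; see Feng and Wei (2021). We derive the ones we need.

Fix $k\le4$. Let $Y_1,\dots,Y_{n-k}$ follow the ensemble of size $n-k$, and put $Q(x)=\prod_l(e(x)-e(Y_l))$. The joint density of $X_1,\dots,X_k$ is

$$p_{n,k}(x_1,\dots,x_k)=\frac{C_{n-k}}{C_n}\prod_{i<j\le k}|e(x_i)-e(x_j)|^b\;E\prod_{i\le k}|Q(x_i)|^b .$$

With $\lambda=b/2$, the Dyson and Morris integrals (Forrester, 2010, Chapter 4) state that, for $s\ge0$,

$$C_n=\frac{\Gamma(1+\lambda n)}{\Gamma(1+\lambda)^n},\qquad E|Q(0)|^{2s}=\prod_{j=0}^{n-k-1}\frac{\Gamma(1+\lambda j)\,\Gamma(1+\lambda j+2s)}{\Gamma(1+\lambda j+s)^2}.$$

The $j$-th factor is $1+s^2/(\lambda j)+O(j^{-2})$, and $C_{n-k}/C_n\asymp n^{-k\lambda}$. Taking $s=k\lambda$ gives

$$q_{n,k}:=\frac{C_{n-k}}{C_n}E|Q(0)|^{kb}\asymp n^{bk(k-1)/2}. \tag{5}$$

Hölder's inequality and rotation invariance give $p_{n,k}\le q_{n,k}\prod_{i<j}|e(x_i)-e(x_j)|^b$. By (5), $p_{n,k}$ is bounded uniformly in $n$ when its arguments lie in an interval of length $1/n$. The number $T$ of observations in an interval of length at most $1/n$ therefore has bounded factorial moments up to order four. So, for a constant $C$ depending only on $b$,

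$$ET^4\le C. \tag{6}$$

Now let $k=2$ and $W=|Q|^b$. Bernstein's inequality $\|Q'\|_{2b}\le2\pi n\|Q\|_{2b}$ for trigonometric polynomials (Zygmund, 1959, Chapter X) and Hölder's inequality give

$$\int_0^1(W')^2\,dx\le b^2\|Q\|_{2b}^{2b-2}\|Q'\|_{2b}^2\le(2\pi bn)^2\int_0^1W^2\,dx .$$

By rotation invariance and the Cauchy-Schwarz inequality,

$$0\le EW(0)^2-E[W(x)W(y)]=\tfrac12E\big(W(x)-W(y)\big)^2\le2\pi^2b^2n^2(x-y)^2\,EW(0)^2 .$$

Hence, for $L\ge1$ and $|x-y|\le1/(Ln)$,

$$p_{n,2}(x,y)=q_{n,2}\,(2\pi|x-y|)^b\big(1+O(L^{-2})\big), \tag{7}$$

with an implied constant depending only on $b$.

*Step 2. A mixture with large likelihood.* For $0<r<1/4$, let $u$ equal $1$ on $[0,r]\cup[1-r,1)$, equal $-1$ on $[1/2-r,1/2+r]$, and vanish elsewhere on $\mathbb R$. Then $\int u\,dx=0$, and

$$\lim_{r\to0}r^{-2}\iint u(x)u(y)|x-y|^b\,dx\,dy=2-8\cdot2^{-b}.$$

The limit is positive because $b>2$. Fix $r$ for which the double integral has a positive value $\tau$.

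Let $m=Ln$, where $L$ is a positive integer, and put $V=\sum_{i\ne j}u(mX_i)u(mX_j)$. By (7),

$$EV=\frac{n(n-1)}{m^2}\,q_{n,2}\Big(\frac{2\pi}m\Big)^b\big(\tau+O(L^{-2})\big).$$

In view of (5), we can fix $L$ and $v>0$ such that $EV\ge v$ for all large $n$.

For $a>0$ let $\Lambda_n$ be the law of the density

$$f(x)=1+\tanh(a)\sum_{l=0}^{m-1}s_l\,u(mx-l),$$

where the $s_l$ are independent uniform signs, as in the familiar constructions for minimax lower bounds. Since $u$ takes only the values $0$ and $\pm1$,

$$\int R_n\,d\Lambda_n=\prod_{l=0}^{m-1}\frac{\cosh\big(a\sum_iu(mX_i-l)\big)}{\prod_i\cosh\big(a\,u(mX_i-l)\big)} .$$

For all real $y$ we have $y^2/2-y^4/12\le\log\cosh y\le y^2/2$. The logarithm of the factor with $l=0$ is therefore at least $a^2V/2-a^4T^4/12$, where $T$ counts the observations in $[0,1/m)$. All factors have the same law, so (6) gives

$$E\log\int R_n\,d\Lambda_n\ge Ln\Big(\frac{a^2v}2-\frac{a^4C}{12}\Big).$$

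Fix $a$ so small that $\tanh a\le1/2$ and the right side equals $3cn$ with $c>0$. Since $\log\int R_n\,d\Lambda_n\le n$, it follows that

$$P\Big\{\int R_n\,d\Lambda_n>e^{2cn}\Big\}\ge c\qquad\text{for all large }n. \tag{8}$$

*Step 3. The prior.* All densities in the supports of the $\Lambda_k$ take values in $[1/2,3/2]$ and have the same Hellinger distance $\varepsilon>0$ from $f_0$. Let $\Pi$ be the normalization of the measure consisting of $\sum_{k\ge1}e^{-ck}\Lambda_k$ and a unit atom at $f_0$. On the event in (8), the posterior odds of $A_\varepsilon$ are at least $e^{cn}$, so $\Pi_n(A_\varepsilon)\ge1/2$.

Finally, given $\beta>0$, put $\kappa=\beta/L$ and let $\mathcal G_n$ be the union of the supports of the $\Lambda_k$ with $k\le\kappa n$. This set has at most $2^{\beta n+1}$ elements. Hence $J(\delta,\mathcal G_n,\alpha)<n\beta$ for large $n$, whatever $\delta$ and $\alpha$ are. Also $\Pi(A_\varepsilon\setminus\mathcal G_n)=O(e^{-c\kappa n})$. Thus (i) and (ii) of Theorem A hold. □

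## References

[1] Adams, T.M. and Nobel, A.B. (1998). On density estimation from ergodic processes. *Ann. Probab.* **26**, 794-804.

[2] Anari, N., Jain, V., Koehler, F., Pham, H.T., and Vuong, T.-D. (2021). Entropic independence I: Modified log-Sobolev inequalities for fractionally log-concave distributions and high-temperature Ising models. arXiv:2106.04105.

[3] Anari, N., Liu, K., Oveis Gharan, S., and Vinzant, C. (2024). Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. *Ann. of Math.* **199**, 259-299.

[4] Barron, A. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical Report 7, Department of Statistics, University of Illinois.

[5] Barron, A., Schervish, M., and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27**, 536-561.

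[6] Brändén, P. and Huh, J. (2020). Lorentzian polynomials. *Ann. of Math.* **192**, 821-891.

[7] Choi, T. and Ramamoorthi, R.V. (2008). Remarks on consistency of posterior distributions. *IMS Collections* **3**, 170-186.

[8] Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39**, 42-47.

[9] Feng, R. and Wei, D. (2021). Small gaps of circular β-ensemble. *Ann. Probab.* **49**, 997-1032.

[10] Forrester, P.J. (2010). *Log-Gases and Random Matrices.* Princeton University Press.

[11] Ghosal, S., Ghosh, J.K., and Ramamoorthi, R.V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. *Ann. Statist.* **27**, 143-158.

[12] Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist.* **35**, 192-223.

[13] Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

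[14] Kleijn, B.J.K. and Zhao, Y.Y. (2017). Criteria for posterior consistency and convergence at a rate. arXiv:1308.1263.

[15] Maurey, B. (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* **11**.

[16] Nikishin, E.M. (1970). Resonance theorems and superlinear operators. *Russian Math. Surveys* **25**(6), 125-187.

[17] Owen, A.B. (1995). Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*, 299-317. Springer, New York.

[18] Schwartz, L. (1965). On Bayes procedures. *Z. Wahr. verw. Geb.* **4**, 10-26.

[19] Shalizi, C.R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Stat.* **3**, 1039-1074.

[20] Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32**, 2028-2043.

[21] Xing, Y. (2008). Convergence rates of posterior distributions for observations without the iid structure. arXiv:0811.4677.

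[22] Xing, Y. and Ranneby, B. (2008a). Sufficient conditions for Bayesian consistency. Research Report 2008:6, Centre of Biostochastics, Swedish University of Agricultural Sciences.

[23] Xing, Y. and Ranneby, B. (2008b). Both necessary and sufficient conditions for Bayesian exponential consistency. arXiv:0812.1084.

[24] Zygmund, A. (1959). *Trigonometric Series*, Vol. II, 2nd ed. Cambridge University Press.
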